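# Imitating the Orthogonal-Unitary Crossover without Breaking Time-reversal Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far parametric spectra in the orthogonal-unitary crossover certify that time-reversal symmetry is broken. An $N$-level Hamiltonian with one symmetry-preserving and one symmetry-breaking parameter is compared with real symmetric Hamiltonians, all dependence on the parameters being linear. For the Gaussian ensemble and any $\eta>0$, real Hamiltonians with at most $N+N^\eta$ levels and unrestricted couplings reproduce all limiting parametric correlators of the density of states. For $N\ge5$ and almost every sample, however, reproducing even one level exactly on an open set of parameters requires $2N-1$ levels. This bound is sharp. If the extra levels are to be removed by a penalty that annihilates the imitating states, the least size lies between $N^2$ and $2N^2$.

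---

Level statistics are a standard test of time-reversal (T) invariance in chaotic systems. Random matrix theory predicts orthogonal statistics for spinless systems with this symmetry and unitary statistics without it, and Pandey and Mehta solved the ensemble that joins the two [1]. The universality of its gap statistics has recently been proved for Wigner matrices [2]. Inferring the symmetry from the spectrum is more delicate. For instance, a T-invariant system with a point symmetry can have doublets with unitary statistics [3].

Taniguchi, Hashimoto, Simons and Altshuler [4] considered much richer data, namely levels depending on a T-preserving parameter $X_o$ and a T-breaking parameter $X_u$. They found the universal density correlator $k(\omega,x_o,x_u;\bar x)$, deduced the velocity distributions, and proposed a way to locate a system within the crossover from its levels.

A separate line of work concerns determinants of linear matrices. By the Helton–Vinnikov theorem [5], for any Hermitian $N\times N$ matrices $P,Q$ there are real symmetric $P',Q'$ of the same size with
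$$\det(E-sP-tQ)=\det(E-sP'-tQ').$$
Hence the levels along one straight line in parameter space never certify T-breaking. With two parameters, separating real and imaginary parts gives a real Hamiltonian of size $2N$ [6]. Size $N$ is generally impossible, since symmetric determinantal surfaces are singular [7]; see also the crossing rule of Ref. [8]. Kummer proved that a smooth cubic surface needs size at least five [9]. For general $N$ we know of no earlier lower bound beyond $N+1$.

In this Letter we determine how far the results of Ref. [4] can be turned into a converse. No limiting density correlator, of any order, implies T-breaking. The exact two-parameter levels of a single sample do imply it, unless the number of states is allowed to reach $2N-1$.

The model of Ref. [4] is
$$H(X)=H_0+X_oH_s+X_uH_a,\qquad X=(X_o,X_u), \tag{1}$$
where $H_0,H_s$ are real symmetric $N\times N$ matrices and $H_a$ is imaginary and antisymmetric. Its levels are $E_1(X)\le\dots\le E_N(X)$. A *real model* of size $m$ is a family
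$$M(X)=M_0+X_oM_1+X_uM_2 \tag{2}$$
of real symmetric $m\times m$ matrices. It is T-invariant at every $X$.

We say that $M$ *shares a level* with $H$ if the two have a common eigenvalue at every point of some nonempty open set. It is *exact* if its spectrum contains that of $H$, with multiplicities, at every $X$. For an exact model and a given $X$, a gap $E_n<E_{n+1}$ is *clean* if $M(X)$ has just two eigenvalues in $[E_n,E_{n+1}]$, counted with multiplicity.

In the Gaussian ensemble the entries of $H_0,H_s,iH_a$ are centered and independent up to symmetry, with variance one off the diagonal and two on the diagonals of $H_0,H_s$. Up to constant factors, the dimensionless variables of Ref. [4] are $\varepsilon=\sqrt N E$ and $x=\sqrt N X$. Our $x_u$ includes their crossover parameter $\bar x$. Our first result is an example.

**(A)** *Fix $0<\eta\le1$ and put $L=N^{\eta/61}$. In the Gaussian ensemble, outside an event of probability smaller than any power of $1/N$, there is a real model of size at most $N+N^\eta$ with the following property. Throughout $|x_o|,|x_u|\le L$, exactly $N$ of its rescaled levels lie in $[-N^2,N^2]$, and the $n$th of these is within $1/L$ of $\varepsilon_n(x)$.*

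No bound is imposed on the couplings of this model. The other results hold for $N\ge5$ and Lebesgue-almost every $(H_0,H_s,H_a)$, and so almost surely in the Gaussian ensemble.

**(B)** *A real model that shares a level with $H$ is exact. If it has $g\ge0$ clean gaps at some $X$, then*
$$m\ge 2N-1+g. \tag{3}$$
*An exact real model of size $2N-1$ exists.*

**(C)** *Let $M$ and $V$ be real models of size $m$. Suppose that, on a nonempty open set, $\ker V(X)$ is an $N$-dimensional invariant subspace of $M(X)$ on which $M(X)$ has the spectrum of $H(X)$. Then $m\ge N^2$. Such a pair exists with $m=2N^2$, valid at every $X$.*

**(D)** *A Hermitian family of the form (2) and of size $N$ that shares a level with $H$ equals $H(X_o,X_u)$ or $H(X_o,-X_u)$, up to a constant unitary change of basis.*

In (C), $V$ is an energy penalty. The family $M+\Lambda V$ retains the levels of $H$, while its other levels recede to infinity as $\Lambda\to\infty$.

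We first check the upper bounds. Regard $H(X)$ as a symmetric operator on $\mathbb C^N=\mathbb R^{2N}$, with scalar product $\mathrm{Re}\,\phi^*\psi$, and compress it to the hyperplane $\mathrm{Im}\,\psi_1=0$. Each vector of an orthonormal eigenbasis can be moved into this hyperplane by a phase. This familiar construction therefore gives an exact model of size $2N-1$. For $H=\sigma_z+X_o\sigma_x+X_u\sigma_y$ it is
$$\begin{pmatrix}1&X_o&X_u\\X_o&-1&0\\X_u&0&-1\end{pmatrix},$$
with levels $\pm(1+X_o^2+X_u^2)^{1/2}$ and an intruder at $-1$. Under the hypotheses of (B), every model of minimal size has such an intruder in each closed gap.

For (C), take the real space of pairs $(\rho,\rho')$ of Hermitian matrices, with the trace scalar product. Put $\mathcal A\rho=i[H(X),\rho]$ and
$$M(\rho,\rho')=\left(\tfrac12(H\rho+\rho H),\,0\right),\qquad V(\rho,\rho')=(\mathcal A^T\rho',\ \mathcal A\rho+\rho'). \tag{4}$$
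Both operators are real symmetric and of the form (2). (A similar anticommutator pencil appears in Ref. [10].) A vector in $\ker V$ satisfies $\mathcal A^T\mathcal A\rho=0$, so $[H,\rho]=0$ and $\rho'=0$. When the levels are simple, the kernel is spanned by the $N$ spectral projectors, on which $M$ has the eigenvalues $E_n$. We shall see that almost every sample has simple levels at all $X$.

To obtain the lower bounds, we regard all the levels as sheets of one complex surface. Introduce homogeneous coordinates $(z_0,z_1,z_2,u)$, equal to $(E,1,X_o,X_u)$ at physical points, and write
$$\mathcal H=S(z)+uA,\qquad S(z)=\sum_{i=0}^2z_iS_i,\qquad p=\det\mathcal H, \tag{5}$$
where $S_0=1$, $S_1=-H_0$, $S_2=-H_s$ and $A=-H_a$. Let $\Sigma\subset\mathbb P^3$ be the surface $p=0$. The main step is the following statement.

**(P)** *For $N\ge5$ and almost every sample, $\Sigma$ is smooth and its Picard group has rank at most two.*

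For unconstrained matrices the corresponding statement follows from a theorem of Lopez [11]. That theorem does not apply here, because the crossover surfaces are even in $u$ and form a null set among determinantal surfaces. We use the infinitesimal method of Carlson, Green, Griffiths and Harris [12]. For now $S_1,S_2$ are complex symmetric and $A$ is complex antisymmetric, and "generic" means outside a proper algebraic subset.

We begin by showing that $\Sigma$ and the plane curve $\det S=0$ are generically smooth. Let $S_0$ vary as well. At a point with $z\ne0$ and $u\ne0$, varying the coefficients makes $\mathcal H$ an arbitrary matrix. At a point with $z\ne0$ and $u=0$, it makes $\mathcal H$ an arbitrary symmetric matrix. By parametric transversality, a generic $\mathcal H$ is transverse to the respective rank strata on both sets.

Corank two or more has codimension at least four in the first case and three in the second. Its preimage is therefore discrete, and since it is invariant under scaling, it is empty. At corank one the determinant has nonzero differential, so transversality gives smoothness. The remaining point $z=0$ is generically off $\Sigma$ for even $N$. For odd $N$, the kernel of $A$ is spanned by one vector $a$, and $\partial p/\partial z_i$ at this point is proportional to $a^TS_ia$, which is generically nonzero. A congruence now restores $S_0=1$.

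Let $R=\mathbb C[z,u]$, with subscripts denoting degrees. Let $J$ be the ideal generated by the four partial derivatives of $p$, and $I\supset J$ the ideal generated by the entries of the adjugate $\operatorname{adj}\mathcal H$. Smoothness implies that $I$ has no projective zero. In particular, a physical sample has no degenerate levels.

When $I$ has no projective zero, the theorem of Gulliksen and Negård [13] gives a free resolution of $R/I$ of the form
$$0\to R(-2N)\to R(-N-1)^{N^2}\to R(-N)^{2N^2-2}\to R(-N+1)^{N^2}\to R.$$
The Hilbert series of $R/I$ is therefore a monic polynomial of degree $2N-4$, and
$$\dim (R/I)_{2N-4}=1. \tag{6}$$

Split $\operatorname{adj}\mathcal H=B^++B^-$ into symmetric and antisymmetric parts. Transposition reverses $u$, so these parts are even and odd in $u$, respectively. Hence
$$SB^++uAB^-=p\,1,\qquad SB^-+uAB^+=0, \tag{7}$$
$$\partial_{z_i}p=\operatorname{tr}S_iB^+,\qquad \partial_up=\operatorname{tr}AB^-. \tag{8}$$
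Up to constants, the derivatives of $p$ with respect to the entries of $S_1,S_2,A$ are the entries of $z_1B^+$, $z_2B^+$ and $uB^-$. Let $I'\subset I$ be the ideal they generate together with $J$. Since $p\in J$, Eq. (7) shows that $I'$ also contains the entries of $z_0B^+$. We claim that generically
$$I'_{2N-4}=I_{2N-4}. \tag{9}$$
It remains to treat the entries of $u^{N-3}B^+$, and those of $f(z)B^-$ with $\deg f=N-3$.

For the former, Eq. (7) and $N\ge5$ give
$$Au^{N-3}B^+=-u^{N-4}SB^-\equiv0\pmod{I'}.$$
For even $N$ this suffices, since $A$ is invertible. For odd $N$, symmetry gives $u^{N-3}B^+\equiv\beta\,aa^T$ for some $\beta\in R/I'$. Multiplying the first of Eqs. (8) by $u^{N-3}$ yields $(a^TS_ia)\beta=0$ for each $i$. Thus $\beta=0$.

For the latter, let $R'=\mathbb C[z]$, and let $I_S$ be the ideal of cofactors of $S$. It has no projective zero, because the curve $\det S=0$ is smooth. In this situation Józefiak's theorem [14] gives the free resolution of $R'/I_S$
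$$0\to\mathrm{Alt}_N(R')\to\mathfrak{sl}_N(R')\to\mathrm{Mat}_N(R')/\mathrm{Alt}_N(R')\to R'. \tag{10}$$
Here $\mathrm{Alt}$ denotes antisymmetric matrices, and the maps are $Y\mapsto SY$, $Z\mapsto ZS$ and $W\mapsto\operatorname{tr}(W\operatorname{adj}S)$. The $N(N+1)/2$ distinct cofactors are consequently linearly independent. They span all ternary forms of degree $N-1$, so $I_S=(z_0,z_1,z_2)^{N-1}$.

Dualizing Eq. (10) presents $\Omega=\mathrm{Ext}^3(R'/I_S,R')$ by generators $y_{jk}=-y_{kj}$, to which we assign degree zero, and relations $Sy=0$. By graded local duality, $\Omega$ is the vector space dual of $R'/I_S$, up to a shift of degree. It is thus the space of polynomials of degree at most $N-2$ in three variables $\xi_i$, with $z_i$ acting as $\partial/\partial\xi_i$. The generators $y_{jk}$, $j<k$, correspond to a basis of the forms of degree $N-2$, and $\Omega_{N-3}$ corresponds to the linear forms.

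We can therefore choose $A$ so that $\operatorname{tr}Ay$ corresponds to $\sum_i\xi_i^{N-2}$. The derivatives of order $N-3$ of this form span all linear forms, so
$$\bigl(\Omega/R'\operatorname{tr}Ay\bigr)_{N-3}=0. \tag{11}$$
This is a maximal rank condition on $(S_1,S_2,A)$. Holding once, it holds generically.

Now substitute $B^-$ for $y$. In degree $N-3$ the relations become multiples of $\partial_up$ and entries of $f(z)SB^-=-f(z)uAB^+$, with $\deg f=N-4\ge1$. All of these lie in $I'$. By Eq. (11), so does every entry of $f(z)B^-$ with $\deg f=N-3$. This proves Eq. (9).

We combine this with three standard facts about families of smooth surfaces of degree $N$ in $\mathbb P^3$ [12].

1. The primitive cohomology of type $(1,1)$ is identified with $(R/J)_{2N-4}$.
2. Over a ball of parameters, the locus where a flat rational primitive class has type $(1,1)$ is analytic. If it is the whole ball, the representative $\gamma$ of the class satisfies $\gamma\dot p\in J$ for every parameter derivative $\dot p$.
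3. Multiplication gives a nondegenerate pairing of $(R/J)_{2N-4}$ with itself, with values in $(R/J)_{4N-8}\cong\mathbb C$.

Cover the generic parameter set by countably many balls, and discard all the proper loci in fact 2. There are countably many of them. The physical triples are a real form of the complex parameter space, so a proper analytic subset meets them in measure zero. For each remaining sample, every rational primitive class of type $(1,1)$ satisfies $\gamma I'\subset J$. By Eqs. (6) and (9) it is orthogonal to a fixed hyperplane. By fact 3 such classes span at most one dimension. Adding the hyperplane class $h$ proves (P).

We next identify the second class and the action of time reversal on it. Recall that $\operatorname{Pic}\Sigma$ embeds in the torsion-free group $H^2(\Sigma,\mathbb Z)$, that $h$ is indivisible, and that every section of $\mathcal O_\Sigma(j)$ is the restriction of a form.

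Let $\mathcal N$ be any $N\times N$ matrix of linear forms with determinant $p$. It has corank one along the smooth surface $\Sigma$, so it defines a line bundle $\mathcal U$ on $\Sigma$ by [7]
$$0\to\mathcal O_{\mathbb P^3}(-1)^N\xrightarrow{\ \mathcal N\ }\mathcal O_{\mathbb P^3}^N\to\mathcal U\to0. \tag{12}$$
This gives $\chi(\mathcal U(j))=N\binom{j+2}2$. Compare with the Riemann–Roch formula, using $h^2=N$, $K_\Sigma=(N-4)h$ and $\chi(\mathcal O_\Sigma)=1+\binom{N-1}3$. The result is
$$c_1(\mathcal U)=\tfrac{N-1}2h+\delta_{\mathcal N},\qquad \delta_{\mathcal N}\cdot h=0,\qquad \delta_{\mathcal N}^2=-\tfrac{N(N^2-1)}{12}. \tag{13}$$

The adjugate vanishes nowhere on $\Sigma$, and it identifies the tensor product of the bundles of $\mathcal N$ and $\mathcal N^T$ with $\mathcal O_\Sigma(N-1)$. Thus transposition reverses $\delta_{\mathcal N}$. By (P), $h$ and $\delta=\delta_{\mathcal H}$ span $\operatorname{Pic}\Sigma\otimes\mathbb Q$. For a physical sample $p$ is real, and conjugating the coefficients of $\mathcal H$ transposes it. Complex conjugation therefore fixes $h$ and reverses $\delta$.

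It follows that *every effective divisor on $\Sigma$ that is invariant under conjugation is cut out by a real form*. Indeed, its class is an integer multiple of $h$, so some form cuts it out. That form is proportional to its conjugate on $\Sigma$, and can be chosen real.

We can now prove (B). Let $\mathcal M=z_0-z_1M_0-z_2M_1-uM_2$. If $M$ shares a level with $H$, the resultant of $p$ and $\det\mathcal M$ in $z_0$ vanishes on a real open set, and hence identically. Smoothness makes $p$ irreducible, so $p$ divides $\det\mathcal M$ and the model is exact. If $p^2$ divides $\det\mathcal M$, then $m\ge2N$ and $g=0$, and Eq. (3) holds.

Otherwise $\operatorname{adj}\mathcal M$ has rank one at a general point of $\Sigma$. Choose a column that is nonzero there. (Such kernel vectors are also the starting point in Ref. [9].) The greatest common divisor of its entries on $\Sigma$ is invariant under conjugation, so we may divide by a real form cutting it out. This leaves a vector $v$ of real forms of some degree $\ell$, with only finitely many common zeros on $\Sigma$. Since the adjugate is symmetric,
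$$\mathcal Mv\equiv0,\qquad\operatorname{adj}\mathcal M\equiv\sigma\,vv^T\pmod p. \tag{14}$$
The factor $\sigma=(\operatorname{adj}\mathcal M)_{jj}/v_j^2$ is regular outside a finite set, and hence everywhere on $\Sigma$. It is therefore a real form of degree $m-1-2\ell$.

The polynomial vector $\mathcal Mv$ is nonzero, because $\det\mathcal M\ne0$. It has degree $\ell+1$ and is divisible by $p$. Thus
$$\ell\ge N-1. \tag{15}$$
Taking the trace in Eq. (14) gives $\partial_E\det\mathcal M=\sigma\,v^Tv$ on $\Sigma$. The ends of a clean gap are consecutive simple roots of $\det\mathcal M$, so the left side has opposite signs there. As $v^Tv\ge0$ at real points, $\sigma$ has a root inside each clean gap. Hence $m-1-2\ell\ge g$, and Eq. (3) follows.

The bound $m\ge2N-1$ extends to Hermitian families of the form (2) that commute with any fixed antiunitary operator $T$. If $p^2$ divides the determinant, then $m\ge2N$. If not, the imitating levels are generically simple, so their eigenvectors lie in $\ker(T^2-1)$. The restriction to that subspace is an exact real model.

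For (C), replace $M$ by $M+\Lambda V$ with $\Lambda$ large, and shrink the open set so that the extra levels avoid those of $H$ there. Equations (14) and (15) then apply. Put $w=(z_1,z_2,u)$, and let $M(w),V(w)$ be the homogenized families. Reducing $v$ modulo $p$, write
$$v=\sum_{j=0}^{N-1}z_0^j\,v_j(w),\qquad\deg v_j=\ell-j.$$
On the open set, $V(w)v$ has degree less than $N$ in $z_0$ and vanishes at all $N$ levels. Hence $V(w)v_j(w)=0$ identically for every $j$.

Fix a complex point $w\in\mathbb P^2$ over which $v$ has no zero on $\Sigma$, and consider the map
$$\mathbb C^m\to\mathbb C[z_0]/(p(z_0,w)),\qquad b\mapsto b^Tv.$$
By Eq. (14) it turns $M(w)$ into multiplication by $z_0$, so its image is an ideal. This ideal has no zero, so the map is onto. The vectors $v_j(w)$ are therefore independent outside a finite subset of $\mathbb P^2$.

Choose a line that avoids this subset and on which $V$ has generic rank $m-N$. Along it the $v_j$ span a subbundle of $\mathcal O^m$ of degree $-\kappa$, where
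$$\kappa=\sum_{j=0}^{N-1}(\ell-j)\ge\frac{N(N-1)}2.$$
The symmetric matrix $V$ descends to a generically nondegenerate form on the quotient bundle, which has rank $m-N$ and degree $\kappa$. Its determinant is a nonzero section of $\mathcal O(m-N-2\kappa)$. Therefore $m\ge N+2\kappa\ge N^2$.

For (D), the resultant argument gives $\det\mathcal M=p$. By Eq. (13) and (P), $\delta_{\mathcal M}=\pm\delta$. After reversing $X_u$ if necessary, $\mathcal M$ and $\mathcal H$ define isomorphic line bundles. Since $H^0(\mathcal U)=\mathbb C^N$, the isomorphism lifts to the sequences (12). Thus $G\mathcal H=\mathcal MG'$ with constant invertible matrices $G,G'$, and the coefficient of $z_0$ gives $G=G'$. Both families are Hermitian, so $G^*G$ commutes with $H(X)$. The unitary polar factor of $G$ is the required change of basis.

We turn to the example (A). Its extra levels act through virtual transitions, as in the perturbation gadgets and symmetric linearizations of Ref. [15]. To keep their number small, we let many widely separated levels use the same auxiliary states. Below, $C$ denotes a constant, $N$ is large, and exceptional events have probability smaller than any power of $1/N$.

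We use two published estimates. First, the three Gaussian matrices have norms at most $3\sqrt N$, and for any fixed $c>0$ each unit interval contains at most $N^c$ eigenvalues $\lambda_n$ of $D=\sqrt NH_0$, outside an exceptional event [16]. Second, a centered Hermitian Gaussian $N\times N$ matrix $Y$ obeys [17]
$$\Pr(\|Y\|\ge t)\le2N\exp\bigl(-t^2/(2\|\langle Y^2\rangle\|)\bigr). \tag{16}$$

Condition on $H_0$ and diagonalize it orthogonally, which preserves the laws of $H_s$ and $H_a$. For each integer $e$ with $|e|\le4N$, put $W_e=(L^4+|D-e|)^{1/2}$. The matrices $Y=W_e^{-1}H_{s,a}W_e^{-1}$ satisfy
$$\|\langle Y^2\rangle\|\le2L^{-4}\sum_n\frac1{L^4+|\lambda_n-e|}\le CL^{-3}\log N.$$
By Eq. (16), we may assume that all of them have norm at most $1/(4L)$.

Let $\psi$ be a normalized eigenvector of $D+x_oH_s+x_uH_a$, with $|x_o|,|x_u|\le L$, and let $e$ be the integer nearest its eigenvalue. Taking the scalar product of the eigenvalue equation with $\operatorname{sgn}(D-e)\psi$ gives
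$$\|W_e\psi\|^2-L^4\le\tfrac12+\tfrac12\|W_e\psi\|^2.$$
Hence $\|W_e\psi\|^2\le4L^4$, and every level velocity obeys $|\psi^*H_{s,a}\psi|\le L^3$.

On the square $t\in[-1,1]^2$, the function $\varepsilon_n(Lt)-\lambda_n$ is therefore $L^4$-Lipschitz in each variable and bounded by $2L^4$. Jackson's theorem approximates it within $CL^4/d$ by a real polynomial $P_n$ of degree less than $d$ in each variable. Take $d=\lceil L^6\rceil$, and let $\phi_\alpha$ run over the $2d^2$ signed Chebyshev products $\pm T_i(t_1)T_j(t_2)$, $0\le i,j<d$. Each Chebyshev coefficient is at most $4\sup|P_n|$ in modulus, so
$$P_n=\sum_\alpha c_{n\alpha}\phi_\alpha,\qquad c_{n\alpha}\ge0,\qquad\sum_\alpha c_{n\alpha}\le B:=CL^{16}.$$

Divide the indices $n$ into residue classes $r$ modulo $K=\lceil L^{36}\rceil$. Let $\zeta_{r\alpha}\in\mathbb R^N$ have components $\sqrt{c_{n\alpha}}$ on class $r$ and zero elsewhere, and set
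$$F(t)=D+\sum_{r,\alpha}\phi_\alpha(t)\,\zeta_{r\alpha}\zeta_{r\alpha}^T. \tag{17}$$
This real symmetric matrix has one block for each class. Its diagonal entries are $F_{nn}=\lambda_n+P_n(t)$, and its other entries are at most $B$ in modulus.

Fix $n$ and a real $\varepsilon$ with $|\varepsilon-F_{nn}|\le1$. The counting estimate gives $|\lambda_n-\lambda_{n'}|\ge|n-n'|/L-1$. Summing over the other members of the class of $n$, we find
$$s:=\sum_{n'}|F_{n'n'}-\varepsilon|^{-1}\le\frac{CL\log N}K.$$
Eliminate these members by a Schur complement. Its Neumann series converges because $Bs\le1/2$, and the correction to $F_{nn}-\varepsilon$ is at most $2B^2s<L^{-2}$. The Schur complement thus changes sign in the interval $|\varepsilon-F_{nn}|\le L^{-2}$. These intervals are disjoint within a block, so they account for all its eigenvalues. The ordered levels of $F(t)$ consequently differ from $\varepsilon_n(Lt)$ by $O(L^{-2})$.

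It remains to make the dependence on $t$ linear. Let $\mu$ be the vector of the $d^2$ monomials $t_1^it_2^j$. The recursions that build each monomial from a previous one read $Z(t)\mu=e_1$, where $e_1$ is the first coordinate vector and $Z$ is triangular, affine in $t$, and has unit diagonal. Write $\phi_\alpha=a_\alpha^T\mu$. Then
$$G(t)=\begin{pmatrix}0&Z^T\\Z&0\end{pmatrix},\qquad b_\alpha=\begin{pmatrix}-a_\alpha/2\\e_1\end{pmatrix}$$
satisfy $\det G=\pm1$ and $b_\alpha^TG^{-1}b_\alpha=-\phi_\alpha$.

Let $\mathcal G$ be the direct sum of one copy of $G$ for each pair $(r,\alpha)$, and let $\mathcal B$ be the row of blocks $\zeta_{r\alpha}b_\alpha^T$. Our model is
$$\sqrt N\,M=\begin{pmatrix}D&\Lambda\mathcal B\\\Lambda\mathcal B^T&\Lambda^2\mathcal G(x/L)\end{pmatrix}. \tag{18}$$
It has $m-N=4Kd^4\le L^{61}=N^\eta$ extra levels. As $\Lambda\to\infty$,
$$\Lambda^{-2(m-N)}\det(\varepsilon-\sqrt NM)\longrightarrow\pm\det(\varepsilon-D+\mathcal B\mathcal G^{-1}\mathcal B^T)=\pm\det(\varepsilon-F),$$
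coefficient by coefficient and uniformly on the square. Thus $N$ levels converge uniformly to those of $F$, and the others tend to infinity. A sufficiently large $\Lambda$ proves (A).

To compare correlators, set $M=H_0$ on the exceptional event. Consider the density of states at a fixed $x$, smoothed around an energy in the band by a fixed compactly supported Lipschitz function of $\varepsilon$. The counting estimate [16] also applies to $H(X)$. The smoothed density is therefore $O(N^c)$ for every $c>0$, and it changes by $O(N^c/L)$ when $M$ replaces $H$. The average of any fixed product of such densities changes by $o(1)$. In particular, this T-invariant ensemble has the same limiting correlator $k(\omega,x_o,x_u;\bar x)$ as the crossover ensemble.

In conclusion, the universal correlators of Ref. [4] cannot be strengthened into a criterion for T-breaking among Hamiltonians of the form (2), since a vanishing fraction of remote extra levels suffices to imitate them. For $N\ge5$ and almost every sample, one exactly known level determines the $N$-level Hamiltonian up to a change of basis and time reversal. It also excludes every T-invariant linear model with fewer than $2N-1$ states, and this threshold is optimal. The lower bounds concern exact agreement only. We have not determined whether Eq. (3) is sharp for $g>0$, the best constant in (C), or the analogous threshold in the symplectic-unitary crossover.
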